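# Editing by Example in Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

A gap program edits a string by matching it against a pattern and rearranging the pieces. Nix showed that gap programs can be identified in the limit from positive examples. His theorem does not bound the data needed, and his time bound is exponential in the number of examples. For every fixed finite alphabet, this paper gives a polynomial-time procedure that identifies all gap programs. It is correct on every error-free sample that includes a small, suitably chosen set of examples. With four or more letters, two inputs and one output are enough, and their total length is $O(N\log N)$ for a program of size $N$. All three bounds are optimal in the worst case. With three letters, one more input is enough. With two letters and strings of polynomial length, the worst-case number of examples is $\Theta(n)$ for programs with $n$ gaps. We also show that fitting a gap program to arbitrary data is NP-complete for two examples over two letters, where Nix's result needed three examples.

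General Terms: Algorithms, Languages, Theory

Additional Key Words and Phrases: Characteristic samples, gap programs, inductive inference, program synthesis

## 1. INTRODUCTION

Suppose that a file lists names in the form `Lovelace, Ada;` and that its owner wants them in the form `Ada Lovelace`. In Nix's editing by example system [14], this change is made by the *gap program*

> $g_1$ `,␣` $g_2$ `;` ⇒ $g_2$ `␣` $g_1$

Here ␣ is a space. Each gap $g_i$ on the left absorbs text until the constant after it is found, and the right side assembles the result.

The user might describe this program by showing one finished edit and one blank form, `,␣;`. The blank form fits into `Lovelace, Ada;` in only one way, which reveals the gaps. There is then only one shortest way to build the output from the pieces. We show that over four or more letters every gap program can be conveyed like this, and that further correct examples cannot mislead the system.

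Nix's main result is that his synthesis procedure identifies gap programs in the limit from positive data [14, Theorem 9]. That theorem does not say how much data is needed, and the time bound for the procedure's second phase is exponential in the number of examples [14, Theorem 7]. From experience, Nix reports that two or three inputs and one output usually suffice. We give polynomial-time procedures with the following guarantees for a target of size $N$ with $n$ gaps over a fixed alphabet.

| Letters | Suitably chosen data that suffices | Needed in the worst case |
|---|---|---|
| 4 or more | 2 inputs, 1 output, total length $O(N\log N)$ | 2 inputs, 1 output, total length $\Omega(N\log N)$ |
| 3 | 3 inputs, 1 output, total length $O(N\log N)$ | 2 inputs, 1 output, total length $\Omega(N\log N)$ |
| 2 | $12n+4$ input/output pairs, each string of length at most $14N$ | $\Omega(n)$ examples, if lengths are polynomial in $N$ |

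The upper bounds are Theorems 4 and 5, and the lower bounds are Theorem 6.

Nix also showed that it is NP-complete to decide whether some gap program fits three input/output pairs [14, Theorem 1]. Our Theorem 1 proves this for two pairs over two letters. The problem is trivial for one pair or one letter.

Our comparisons are with the statements in [14]. Their proofs are in a dissertation [13] that we have not been able to consult, and nothing below depends on them.

## 2. WHAT SORT OF GUARANTEE?

A program $P$ computes a partial function on strings. Two programs are *equivalent* if they have the same domain and the same outputs. An *example* for $P$ is either an input $x$ from its domain or a pair $(x,P(x))$, and a *sample* is a finite set of examples. A sample $S'$ *extends* $S$ if it contains every pair of $S$ and every input of $S$, the latter possibly as part of a pair.

A *synthesis procedure* maps each sample to a program or to a request for more data. It *identifies $P$ in the limit* [5] if its answers settle on one program equivalent to $P$ along every sequence of examples for $P$ in which every pair $(x,P(x))$ appears.

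A time bound alone adds little to this notion, since a procedure can put off its work until the sample is large [15]. We therefore bound the data as well. A sample $S$ for $P$ is *characteristic* for a procedure if the procedure returns a program equivalent to $P$ on every sample for $P$ that extends $S$. We seek a polynomial-time procedure with small characteristic samples. This is de la Higuera's criterion of polynomial time and data [3], restricted to positive examples. It is closely related to the teaching model of Goldman and Mathias [6].

Apart from Nix's work, the nearest results concern patterns without outputs. Shinohara gave a polynomial-time method for extended regular pattern languages [16]. Lange and Wiehagen obtained polynomial time for nonerasing patterns by working from the shortest examples and allowing guesses that do not fit the data [11]. Small distinguishing sets, often built by erasing all variables or by making short substitutions, are studied in [1, 4, 8, 12]. We use both kinds of string.

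For string functions, Bojańczyk learns transducers that copy and reorder text, but uses queries and information about the origin of each output letter [2]. Hamza and Kunčak prove NP-hardness for fitting a finite-state machine with a given number of states to examples [7]. Our examples carry no origin information, and our hardness result places no limit on program size.

## 3. GAP PROGRAMS AND THEIR CUTS

We use Nix's definitions. Fix a finite alphabet $\Sigma$ and write $\varepsilon$ for the empty string. A *gap pattern* has the form
$$G=s_0g_1s_1\cdots g_ns_n ,$$
where the $g_i$ are distinct gap symbols and the $s_i\in\Sigma^*$ are *constants*. The constants are nonempty, except that the *leading* constant $s_0$ may be empty when $n>0$.

A string $\alpha$ is a *legal substitute* for $g_i$ if the first occurrence of $s_i$ in $\alpha s_i$ is at its end. The language $L(G)$ consists of the strings $x=s_0\alpha_1s_1\cdots\alpha_ns_n$ with every $\alpha_i$ legal. The *parse* $\alpha_1,\dots,\alpha_n$ is unique. It is found in linear time by searching for the constants in turn [10].

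A *gap program* $P=G\Rightarrow R$ adds a *replacement expression* $R$, which is a word over $\Sigma\cup\{g_1,\dots,g_n\}$. The domain of $P$ is $L(G)$, and $P(x)$ is $R$ with each $g_i$ replaced by $\alpha_i$. The *size* of $P$ is $N=|G|+|R|$.

The *constant string* of $G$ is $c(G)=s_0s_1\cdots s_n$. Its set of *cuts* is
$$\operatorname{cut}(G)=\{\,|s_0\cdots s_{i-1}| : 1\le i\le n\,\}.$$
A nonempty string $w$ and a subset of $\{0,\dots,|w|-1\}$ determine exactly one pattern, up to the names of its gaps. Two facts follow directly from the definitions.

(F1) The empty substitute is always legal, so $c(G)$ is the unique shortest string of $L(G)$.

(F2) Any string that lacks the first letter of $s_i$ is legal for $g_i$.

Over one letter only the empty substitute is legal. Every pattern then matches a single string and synthesis is trivial, so we assume $|\Sigma|\ge2$.

An *embedding* of $w$ in $x$ is a sequence of positions $j_1<\dots<j_{|w|}$ of $x$ that spell $w$. It *jumps* at $p\in\{0,\dots,|w|-1\}$ if $j_{p+1}>j_p+1$, where $j_0=0$. The parse of $x\in L(G)$ gives an embedding of $c(G)$ that jumps exactly at the cuts whose substitutes are nonempty.

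Greedy scans from the two ends of $x$ give the *leftmost* and *rightmost* embeddings. Every embedding lies between these two, position by position, so the embedding is unique exactly when they coincide. Finally, a *run* of a string is a maximal block of equal letters.

## 4. SYNTHESIS FROM TWO OR THREE EXAMPLES

One pair $(x,y)$ with $x\ne\varepsilon$ is always fitted by the program $x\Rightarrow y$. With a second pair the problem becomes hard.

**THEOREM 1.** *Over every fixed alphabet with at least two letters, it is NP-complete to decide whether some gap program maps $x_1$ to $y_1$ and $x_2$ to $y_2$. This holds even when $x_1$ is a power of one letter and $y_1$ is empty.*

PROOF. A pattern that matches $x_1$ has at most $2|x_1|$ symbols. Gaps that are empty in both parses can be deleted from the replacement, which leaves at most $|y_1|+|y_2|$ symbols. So the problem is in NP.

We reduce from Vertex Cover, which is NP-complete [9]. An instance is a graph with vertices $1,\dots,V$ and edges $1,\dots,E$, where $E\ge1$, and a number $K\le V$. The question is whether some set of at most $K$ vertices meets every edge. Put $U=VE$ and
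$$x_1=b^{4V+4E-K},\qquad y_1=\varepsilon,$$
$$x_2=\prod_{v=1}^{V}\bigl(a^{2U+v}\,b\,a^{2U}\,bb\,a^{7U}\,b\bigr)\ \prod_{e=1}^{E}\prod_{v\in e}\bigl(a^{U+eV-v}\,b\,a^{7U}\,b\bigr),$$
$$y_2=\prod_{e=1}^{E}\bigl(a^{3U+eV}\,b\,a^{2U}\bigr).$$
These strings have polynomial length, and $x_2$ has exactly $K$ more $b$'s than $x_1$. Write $t_v=a^{2U+v}ba^{2U}$. As $e$ ranges over all edges and $v$ over all vertices, the numbers $U+eV-v$ are distinct and lie in $[U,2U)$.

Suppose there is a cover. Enlarge it to a set $Q$ of exactly $K$ vertices, and build a pattern one factor of $x_2$ at a time.

- For the factor of a vertex $v\in Q$, use a gap, the constant $bb$, another gap, and the constant $b$. The first gap receives $t_v$.
- In every other factor, make each $b$ a constant of its own, preceded by a gap. In particular, some gap receives $a^{U+eV-v}$ whenever $v\in e$.

The constant string of this pattern is $x_1$, so it matches $x_1$ with all gaps empty. The $e$th factor of $y_2$ equals $a^{U+eV-v}t_v$ for a vertex $v\in e\cap Q$. Hence a replacement made only of gap symbols produces both outputs.

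Conversely, suppose $G\Rightarrow R$ fits both pairs. Since $G$ matches $x_1$, its constants are powers of $b$. A legal substitute before such a constant cannot end in $b$. So all gaps are empty on $x_1$, and $c(G)=x_1$. Since $y_1=\varepsilon$, the expression $R$ has no constants.

Call the nonempty substitutes in the parse of $x_2$ *pieces*. Together they contain exactly $K$ letters $b$, and $y_2$ is a concatenation of pieces. Each piece starts at the beginning of $x_2$ or just after a $b$. It ends in $a$, and it contains the whole of every run of $a$'s that it meets. The runs of $y_2$ have length at most $6U$, so no piece used in $y_2$ meets a run $a^{7U}$. Each used piece is therefore one of
$$t_v,\qquad a^{2U+v},\qquad a^{2U},\qquad a^{U+eV-v}\ \text{ with } v\in e .$$

The $e$th letter $b$ of $y_2$ must lie in some piece $t_v$, and that piece ends exactly where the $e$th factor ends. This holds for every $e$, so the rest of the factor, $a^{U+eV-v}$, is a concatenation of pieces without $b$. Its length lies in $[U,2U)$, so it is a single piece $a^{U+e'V-v'}$ with $v'\in e'$. Distinctness gives $(e,v)=(e',v')$, and thus $v\in e$.

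The vertices $v$ for which $t_v$ is a piece therefore form a cover. Each such piece contains a $b$, so there are at most $K$ of them. ∎

Unless P = NP, then, a polynomial-time procedure must sometimes ask for more data even though its two examples can be fitted. Our procedure is shown in Figure 1. Like Nix's, it finds the pattern first and the replacement second, and it accepts inputs without outputs. It differs in examining each example separately and using only those that leave no ambiguity.

An *explanation* of a pair $(x,y)$, relative to a pattern, is a replacement expression that produces $y$ from the parse of $x$. In both of our procedures, ties are broken lexicographically.

> 1. Let $w$ be a shortest input.
> 2. Collect in $C$ the jumps of the embedding of $w$ in $x$, for every input $x$ in which $w$ has exactly one embedding.
> 3. Let $H$ be the pattern with constant string $w$ and cuts $C$. Parse the inputs with $H$.
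> 4. Among the pairs that have exactly one shortest explanation, choose one for which that explanation $T$ is longest.
> 5. Return $H\Rightarrow T$ if it fits the sample. If it does not, or if an earlier step fails, ask for more data.
>
> Fig. 1. Synthesis over three or more letters.

### 4.1 Finding the Pattern

Call a string of $L(G)$ *separating* if each substitute $\alpha_i$ is nonempty and contains neither the first letter of $s_i$ nor the last letter of $s_{i-1}$. The second restriction is void when $s_{i-1}$ is empty.

**THEOREM 2.** *If all inputs lie in $L(G)$, and they include $c(G)$ and a separating string, then step 3 yields $H=G$.*

PROOF. By (F1), $w=c(G)$. If $w$ has only one embedding in an input, it is the embedding given by the parse, so it jumps only at cuts of $G$. Thus $C\subseteq\operatorname{cut}(G)$.

Now let $x$ be separating. The scan from the left matches $s_0$, passes over $\alpha_1$ because $\alpha_1$ lacks the first letter of $s_1$, matches $s_1$, and so on. The scan from the right matches $s_n$, passes over $\alpha_n$ because $\alpha_n$ lacks the last letter of $s_{n-1}$, and so on. Both scans give the embedding of the parse, which is therefore unique. It jumps at every cut, so $C=\operatorname{cut}(G)$. ∎

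### 4.2 Finding the Replacement

Nix represents the explanations of each pair by an automaton, intersects the automata, and prefers a shortest expression [14, Sections 4.2 and 6]. The intersection is the source of his exponential bound. We keep the automata and the preference for short expressions, and replace the intersection by step 4.

**LEMMA 1.** *Suppose the sample is for $G\Rightarrow R$ and that $H=G$. If $R$ is the only shortest explanation of some pair, then step 4 yields $T=R$.*

PROOF. Since $R$ explains every pair, no shortest explanation is longer than $R$. By hypothesis the length $|R|$ is attained, so $|T|=|R|$. Then $R$ is a shortest explanation of the chosen pair, which has only one. ∎

A pair of this kind is easy to supply, because short random substitutes will do.

**THEOREM 3.** *Let $|\Sigma|\ge3$, let $P=G\Rightarrow R$ have size $N$, and let $\lambda\ge2$ be an integer. For each $i$, fix a set $A_i$ of two letters that excludes the first letter of $s_i$. Form $x$ by choosing the substitutes $\alpha_i\in A_i^{\lambda}$ uniformly and independently. With probability at least $1-N^2\lambda2^{-\lambda/2}$, the only shortest explanation of $(x,P(x))$ is $R$.*

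PROOF. The substitutes are legal by (F2). Each occurrence of $g_i$ in $R$ places a copy of $\alpha_i$ in $y=P(x)$. Call these copies *intended*. Their positions do not depend on the random choices.

Fix $i$ and a window of $\lambda$ consecutive positions of $y$ that is not an intended copy of $\alpha_i$. Condition on all $\alpha_j$ with $j\ne i$. The $t$th letter of the window is now either fixed or a copy of a letter $\alpha_i[t']$. In the second case $t'\neq t$, since otherwise the window would be an intended copy.

Call $t$ *backward* if its letter is fixed or $t'<t$, and *forward* if its letter is fixed or $t'>t$. One of these two classes has at least $\lambda/2$ members. Reveal $\alpha_i$ from left to right if it is the backward class, and from right to left otherwise. At each $t$ in the class, the window's letter is already known, and $\alpha_i[t]$ equals it with conditional probability at most $1/2$. So the window spells $\alpha_i$ with probability at most $2^{-\lambda/2}$.

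There are at most $n|y|\le N^2\lambda$ choices of $i$ and the window. With the stated probability, therefore, every occurrence of every $\alpha_i$ in $y$ is intended. In that case every explanation arises from $R$ by spelling out some of its gap symbols as constants. Each symbol spelled out adds $\lambda-1>0$ to the length. ∎

### 4.3 The Combined Procedure

**THEOREM 4.** *Let $|\Sigma|\ge3$. The procedure of Figure 1 runs in time $O(kl^2)$ on $k$ examples whose strings have length at most $l$, and it identifies every gap program in the limit. Every program of size $N\geq 2$ has a characteristic sample of total length $O(N\log N)$ with one output and at most three inputs. If $|\Sigma|\ge4$, at most two inputs are needed.*

PROOF. Steps 1–3 take time $O(kl)$, and $H$ has at most $l$ gaps.

For a pair $(x,y)$, form an acyclic graph on the positions $0,\dots,|y|$. It has an edge for each letter of $y$, and an edge labeled $g_i$ for each occurrence in $y$ of a nonempty substitute $\alpha_i$. Linear-time string matching builds it in time $O(l^2)$. A shortest explanation uses no empty gap, so the shortest explanations correspond to the shortest paths from $0$ to $|y|$. One pass finds such a path and counts the shortest paths up to two. Step 5 also takes time $O(l^2)$ per example.

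Let $\lambda=\lceil8\log_2N\rceil+16$. Since $\lambda\ge16$, we have $\lambda\le2^{\lambda/4}$, so the failure probability in Theorem 3 is at most $N^22^{-\lambda/4}\le1/16$. Fix an input $x$ for which the conclusion of that theorem holds.

The sample consists of the pair $(x,P(x))$, the input $c(G)$, and a separating input whose substitutes are single letters. The last exists because each gap excludes at most two letters. If $|\Sigma|\ge4$, choose each $A_i$ to exclude the last letter of $s_{i-1}$ as well. Then $x$ is itself separating, and the third input is dropped. In either case the total length is $O(N\lambda)$.

By Theorem 2 and Lemma 1, the procedure returns $P$ itself on every sample for $P$ that extends this one. This also gives identification in the limit. ∎

## 5. SYNTHESIS OVER TWO LETTERS

Let $\Sigma=\{a,b\}$. Every definition and statement in this section also applies with $a$ and $b$ exchanged. Two difficulties arise that were absent above. Different patterns can have the same language, and a gap before the constant $a$ can hold only powers of $b$.

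### 5.1 Normal Patterns

**LEMMA 2.** *For $k\ge1$, each of the following changes preserves the language of a pattern. The substitutes $\alpha,\alpha',\alpha''$ of $g,g',g''$ are related as shown.*

1. *Replace $g\,a^kb$ by $g'\,a^k\,g''\,b$, where $a^kb$ is the constant after $g$. Then $\alpha=\alpha'\alpha''$.*
2. *Replace $g\,ab^k$ by $g'\,a\,g''\,b^k$, where $ab^k$ is the constant after $g$. Then $\alpha a=\alpha'a\alpha''$.*

PROOF. Matching a gap and its constant advances to the end of the first occurrence of that constant in the remaining text.

A text contains $a^kb$ exactly when some $b$ follows its first $a^k$, and the first occurrence of $a^kb$ ends at the first such $b$. Only $a$'s lie between, so $\alpha''$ commutes with $a^k$. This gives (1).

A text contains $ab^k$ exactly when $b^k$ occurs after its first $a$. The first such occurrence of $b^k$ is immediately preceded by an $a$, so it ends the first occurrence of $ab^k$. This gives (2). ∎

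The *normal form* $G^*$ is obtained by splitting every nonleading constant of these shapes, using (1) for $ab$ and $ba$. The new constants are powers of a letter, so none is split again. Thus $G^*$ has at most twice as many gaps as $G$, and it has the same language and constant string. A pattern is *normal* if it equals its normal form. Constants of the same shapes are exceptional in Mousawi and Zilles's study of binary relational patterns [12].

Splitting can change which functions a pattern supports. The programs
$$g_1\,abb\Rightarrow g_1\qquad\text{and}\qquad g_1\,a\,g_2\,bb\Rightarrow g_2$$
have the same domain, and no third pattern has that language. Such a pattern would have constant string $abb$, would need a cut at $0$ to match $babb$, and would wrongly match $abab$ if it also had a cut at $2$.

Both programs map $abb$ to $\varepsilon$, so no program equivalent to either has constants in its replacement. On $ababb$, the only nonempty substitute is $ab$ for the first pattern and $ba$ for the second. So neither pattern can produce the other program's output.

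It follows that over two letters no procedure that chooses the pattern from the inputs alone can identify all gap programs up to equivalence. In particular, the two-phase method of [14] needs a third letter, although the journal statement puts no condition on the alphabet.

The inputs do determine the normal form. Let $X(G)$ be the set of strings obtained by putting one of $a$, $b$, $ab$, $ba$ into one gap of $G$, when it is legal there, and leaving the other gaps empty.

**LEMMA 3.** *If $H$ is normal, $c(H)=c(G)$, and $X(G)\subseteq L(H)$, then $\operatorname{cut}(G)\subseteq\operatorname{cut}(H)$.*

PROOF. Let $w=c(G)$, and suppose $p$ is a cut of $G$ but not of $H$. Let $s$ be the constant of $G$ that follows this cut, and say that $s$ begins with $b$. Inserting $a$ at $p$ gives a string of $X(G)$ that differs from $w$ in position $p+1$. So the leading constant of $H$ has length at most $p$, and $p$ lies strictly inside a nonleading constant $t$ of $H$.

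Write $w=ut_1t_2v$, where $t=t_1t_2$, $|ut_1|=p$, and $t_1,t_2\neq\varepsilon$. Suppose $ut_1\beta t_2v\in X(G)$. Its parse by $H$ gives an occurrence of $t$ with at least $|u|$ letters before it and at least $|v|$ after it. Hence
$$t \text{ occurs in } t_1\beta t_2. \tag{$*$}$$
If $\beta$ is a single letter, $(*)$ makes $t_2$ a prefix of $\beta t_2$ or $t_1$ a suffix of $t_1\beta$. So $t_1$ or $t_2$ is a power of $\beta$.

Taking $\beta=a$ shows that $t_1=a^i$, so $p$ is at the first change of letter in $t$. The same argument applies to any cut of $G$ strictly inside $t$. Thus $p$ is the only such cut, and $t_2$ is a prefix of $s$.

If $t_2$ were not a power of $b$, then $s$ would not be one either. The substitute $\beta=b$ would then be legal, although neither $t_1$ nor $t_2$ is a power of $b$. Hence $t=a^ib^j$, and $i,j\ge2$ because $H$ is normal.

Now $s$ begins with $bb$, so $\beta=ba$ is legal. But $t$ contains $aabb$ and $a^i\,ba\,b^j$ does not. This contradicts $(*)$. ∎

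### 5.2 Probing the Replacement

We locate the copies of a gap in the output by lengthening one run of its substitute and seeing which runs of the output grow.

A *probe system* assigns to each variable $z_1,\dots,z_r$ a string $\mu_i$ with one marked run. Each variable is of one of two kinds.

- It is *thin* if $\mu_i$ is a single letter. That letter is the variable's *color*.
- It is *thick* if the marked run is neither the first nor the last run of $\mu_i$. A thick variable has no color.

The color of a letter is the letter itself. Two words over $\{a,b,z_1,\dots,z_r\}$ are *similar* if one can be turned into the other by exchanging adjacent symbols of the same color.

Let $h_0$ be the substitution that replaces each $z_i$ by $\mu_i$. For $1\le j\le r$, let $h_j$ be the same substitution with the marked run of $\mu_j$ lengthened by one letter.

**LEMMA 4.** *Given a probe system and the strings $h_0(T),\dots,h_r(T)$, one can compute a word similar to $T$ in polynomial time. In particular, two words with the same images under $h_0,\dots,h_r$ are similar.*

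PROOF. The runs of $h_j(T)$ correspond in order to those of $h_0(T)$. Each run grows by the number of occurrences of $z_j$ whose marked run lies in it.

If $z_j$ is thick, the marked run of each occurrence is a whole run of $h_0(T)$. The runs that grow under $h_j$ therefore locate exactly the copies of $\mu_j$ produced by $z_j$.

The stretches of $h_0(T)$ outside the copies of thick variables come from letters and thin variables, each of which produces one letter of its own color. So the runs of these stretches correspond to the maximal one-colored blocks of $T$, and they give the color and length of each block.

No two blocks lie in the same run of $h_0(T)$. Indeed, two blocks of one color are separated by a symbol of the other color or by a thick variable, whose image contains both letters. So for thin $z_j$, the growth under $h_j$ of the run containing a block is the number of occurrences of $z_j$ in that block. The remaining symbols of the block are letters. This determines every block up to order. ∎

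Call a pattern *admissible* if none of its nonleading constants is $ab$ or $ba$. Normal patterns are admissible. We give the gaps of an admissible pattern the following probe system, in which the marked run is underlined.

| Constant after the gap | Substitute | Lengthened substitute |
|---|---|---|
| $a$ | $\underline{b}$ | $bb$ |
| begins with $aa$ or $aba$ | $a\underline{bb}abb$ | $abbbabb$ |
| begins with $abb$ | $b\underline{a}ba$ | $baaba$ |

All these substitutes are legal. The first row follows from (F2). In the second row every $a$ of the substitute is followed by $bb$, so the constant cannot start there. In the third row no $a$ of the substitute is followed by $bb$, even after the constant is appended.

For a pattern with $r$ gaps, the substitutions $h_0,\dots,h_r$ give $r+1$ strings of its language. We call these its *probes*. On every input, a thin gap holds a power of its color. Hence similar replacement expressions give equivalent programs.

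**LEMMA 5.** *If the patterns of two programs have the same normal form $H$, and the programs agree on the probes of $H$, then they are equivalent.*

PROOF. Both programs have domain $L(H)$. For a string with parse $\gamma_1,\dots,\gamma_r$ under $H$, define elements of the free group on $a,b$ by
$$z_i=\begin{cases}\gamma_ia^{-1}&\text{if gap } i \text{ of } H \text{ precedes the constant } b^k \text{ with } k\ge2,\\ \gamma_ib^{-1}&\text{if it precedes the constant } a^k \text{ with } k\ge2,\\ \gamma_i&\text{otherwise.}\end{cases}$$
Then $\gamma_i$ is $z_ia$, $z_ib$, or $z_i$, respectively.

By Lemma 2, each substitute of a pattern with normal form $H$ has one of the forms
$$\gamma_i,\qquad \gamma_i\gamma_{i+1},\qquad \gamma_i\,a\,z_{i+1},\qquad \gamma_i\,b\,z_{i+1},$$
and the form depends only on the pattern. So the outputs of the two programs are the values of fixed words $T$ and $T'$ over $\{a,b,z_1,\dots,z_r\}$, which contain no inverses.

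On the probes of $H$, the $z_i$ take the values given by the substitutions of a probe system. The only change from the table is that the substitute before $a^k$, $k\geq 2$, loses its last letter and becomes $a\underline{bb}ab$. Its marked run is still neither first nor last. By Lemma 4, $T$ and $T'$ are similar.

On every string of $L(H)$, symbols of the same color have values that are powers of the same letter, and these commute. So $T$ and $T'$ always have the same value. ∎

### 5.3 The Procedure

The procedure is shown in Figure 2. Step 2 uses the leftmost matching rule of Nix's gap insertion heuristic, applied to one input at a time.

> 1. Let $w$ be a shortest input.
> 2. For each input in which $w$ embeds, propose the pattern with constant string $w$ whose cuts are the jumps of the leftmost embedding.
> 3. For each admissible proposal whose probes all appear with outputs, run the algorithm of Lemma 4 on those outputs. Keep the resulting program if the algorithm succeeds and the program fits the whole sample.
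> 4. Return a kept program whose pattern has the fewest gaps in normal form. If there is none, ask for more data.
>
> Fig. 2. Synthesis over two letters.

**THEOREM 5.** *Let $|\Sigma|=2$. The procedure of Figure 2 runs in polynomial time and identifies every gap program in the limit. Every program of size $N$ with $n$ gaps has a characteristic sample of at most $12n+4$ pairs, in which each string has length at most $14N$.*

PROOF. There is at most one proposal per input, and each is processed in polynomial time.

Split the nonleading constants $ab$ and $ba$ of the target by Lemma 2(1), and write $g'g''$ for $g$ in the replacement. This gives an equivalent program $G\Rightarrow R$ with $G$ admissible. Its normal form $G^*$ is that of the original pattern, and has $r\le2n$ gaps. Take the following inputs, with their outputs:

- $c(G)$;
- the string $x^\circ$ in which each gap of $G$ holds the single letter that differs from the first letter of the next constant;
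- the strings of $X(G^*)$;
- the probes of $G$ and the probes of $G^*$.

There are at most $2+4r+2(r+1)\le12n+4$ of them. Every substitute used has at most 7 letters, and each gap of the original pattern is split into at most two. So by Lemma 2 each original gap holds at most 14 letters, which gives the bound on lengths.

Consider any sample for the target that extends this one. Step 1 finds $w=c(G)$. The leftmost embedding of $w$ in $x^\circ$ jumps exactly at $\operatorname{cut}(G)$, so $G$ is proposed. Lemma 4 then yields an expression similar to $R$. The resulting program is equivalent to the target, so it is kept.

Every kept program has a pattern $H$ with $c(H)=w$ and $X(G^*)\subseteq L(H)=L(H^*)$. Lemma 3 gives $\operatorname{cut}(G^*)\subseteq\operatorname{cut}(H^*)$. The program chosen in step 4 therefore has $H^*=G^*$. It agrees with the target on the probes of $G^*$, so it is equivalent to the target by Lemma 5.

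It remains to check that the answers settle. Once $c(G)$ has appeared, only finitely many patterns can be proposed. Each determines at most one program, because the outputs on its probes are fixed by the target. As the sample grows, each such program enters the kept set at most once and leaves it at most once. So the kept set, and with it the answer, is eventually constant. ∎

## 6. HOW MUCH DATA IS NEEDED?

The following bounds hold whatever the running time of the procedure. They also hold when the inputs are chosen so as to encode the target.

**THEOREM 6.** *Fix an alphabet with at least two letters, and a procedure for which every gap program has a characteristic sample.*

1. *A characteristic sample for a program with at least one gap has at least two distinct inputs. Among pairwise inequivalent programs with the same pattern, at most one has a characteristic sample without outputs.*
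2. *If $|\Sigma|\ge3$, then for every $n\ge1$ there is a program of size $3n$ whose characteristic samples all have total length $\Omega(n\log n)$.*
3. *If $|\Sigma|=2$, then for every $\kappa\ge1$ and $n\ge1$ there is a program with $n$ gaps, of some size $N$, for which every characteristic sample with strings of length at most $N^\kappa$ has at least $n/(6\kappa)$ examples.*

PROOF. (1) Suppose a characteristic sample for $P$ has no input other than a string $x$ in its domain. The sample $\{(x,P(x))\}$ extends it, and also extends every sample for the gapless program $x\Rightarrow P(x)$. The procedure's answer on this sample must be equivalent to both programs. This is impossible, since the domain of $P$ is infinite by (F2).

If two programs with the same pattern have characteristic samples without outputs, the union is a sample for both and extends both. So the programs are equivalent.

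The other two parts count samples, using the fact that inequivalent programs cannot share a characteristic sample. Both use the pattern $G=g_1a\,g_2a\cdots g_na$.

(2) Let $R$ range over the $n!$ orderings of $g_1,\dots,g_n$. Two orderings differ on some pair of gaps. Filling those two gaps with distinct letters other than $a$, and leaving the rest empty, shows that the two programs are inequivalent.

Inputs are nonempty, so a sample of total length at most $m$ can be written with at most $3m$ symbols from $\Sigma$ and two separators. If all $n!$ programs have such characteristic samples, then $n!\le(|\Sigma|+3)^{3m}$. Hence $m=\Omega(n\log n)$.

(3) Let $M=3n^2$. For each $n\times n$ matrix $(d_{ji})$ with entries in $\{0,\dots,M-1\}$, take
$$R=\prod_{j=1}^{n}\bigl(g_1^{d_{j1}}\cdots g_n^{d_{jn}}\,a\bigr).$$
Each of these $M^{n^2}$ programs has size at most $3n^2M=M^2$. They are pairwise inequivalent, because putting $b$ in gap $i$ and leaving the other gaps empty reveals column $i$ of the matrix.

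Put $L=\lfloor M^{2\kappa}\rfloor$. Every input and output of these programs has the form $b^{m_1}a\cdots b^{m_n}a$. So the number of possible examples with strings of length at most $L$ is at most
$$(L+1)^{2n}+(L+1)^n\le(L+2)^{2n}-1 .$$
There are therefore at most $(L+2)^{2nk}$ samples with at most $k$ such examples. If every program in the family has a characteristic sample of this kind, then
$$M^{n^2}\le(L+2)^{2nk}\le M^{6\kappa nk},$$
where we used $L+2\le M^{3\kappa}$. Hence $k\ge n/(6\kappa)$. ∎

## 7. CONCLUSION

Over every fixed finite alphabet, gap programs can be identified in polynomial time from positive characteristic samples of polynomial size. With three or more letters, the few examples that Nix found adequate in practice are adequate for every program, provided they are well chosen. With two letters and strings of polynomial length, the worst-case number of examples grows linearly with the number of gaps, and the outputs must take part in the choice of the pattern.

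The guarantees depend on a cooperative user. The examples must be correct, and they must include the input in which every gap is empty. Theorem 1 shows that, unless P = NP, no polynomial-time procedure can fit every sample that has a fitting program. We have not implemented the procedures or tried them with users.

For an alphabet of exactly three letters, we have shown that two inputs are necessary and three are sufficient. We do not know whether the third can always be dropped.
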